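\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{assump}{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\bm X}
\newcommand{\Q}{\bm Q}
\newcommand{\U}{\bm U}
\newcommand{\eps}{\bm\epsilon}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\hA}{\widehat{\bm A}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf The cost of a trend in Wasserstein auto-regressive models for multivariate distributional time series}
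\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the auto-regressive model of Jiang and Bigot for several series of probability measures on an interval. Its coefficient matrix can be estimated consistently when the Fr\'echet means are constant, but in applications the means drift. We study how far estimation extends to an unknown trend. We fix the number of series, at least two, and assume mean-square Lipschitz noise, uniform contraction and a small positive lower bound on the covariance. For trends that are $\beta$-H\"older in the $\infty$-Wasserstein distance, the minimax rate from $T$ time instants is $T^{-\beta}$ when $\beta\le1/2$, and the rate $T^{-1/2}$ is attainable if and only if $\beta\ge1/2$. In a vector auto-regression, $\beta\ge1/4$ is enough. If smoothness is measured in the $2$-Wasserstein distance, with no lower bound on the densities, no estimator is uniformly consistent. The optimal estimator eliminates the trend without estimating it. The lower bound draws the trend from a solvable group of homeomorphisms. Finally, when the noise has a uniformly Lipschitz derivative, the rate $T^{-1/2}$ is attainable for every $\beta>1/4$.
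\end{abstract}

\section{Introduction}

In a distributional time series, the value recorded at each date is a probability distribution, such as the age distribution of a country. Auto-regressive (AR) models that respect the Wasserstein geometry of such data were developed for a single series by \citet{zkp}, \citet{clm}, \citet{zm} and \citet{gp}. In the last two works, a scalar coefficient is estimated at the rate $T^{-1/2}$ from $T$ observations. \citet{dai} prove asymptotic normality in the model of Zhu and M\"uller. These results concern stationary sequences of distributions or of transport maps.

\citet{jb} treat $N$ series jointly. They center each series by composing its quantile functions with the cumulative distribution function (cdf) of its Fr\'echet mean. The centered series interact through a matrix $A$, which is read as a dependency graph. Their Theorem 5.1 states that constrained least squares is consistent when the means do not depend on time. Both of their data sets, however, have a trend. In their Sections 6.2 and 6.3, the trend is fitted by local Fr\'echet regression \citep{pm} and removed by the same composition, a step that the theorem does not cover. We ask what any estimator of $A$ can achieve in this situation.

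The vector AR (VAR) model gives a benchmark. Suppose that we observe $u_t+\bm x_t$, where $\bm x_t=A\bm x_{t-1}+\bm e_t$ is stable, with bounded centered i.i.d.\ noise and nonsingular covariance $\Gamma$, and $|u_t-u_{t-1}|=O(T^{-\beta})$. The differences of $\bm x_t$ have auto-covariances
\[
\gamma_l=-A^{l-1}(I-A)^2\Gamma\quad(l\ge1),\qquad\text{so that}\qquad A=\gamma_2\gamma_1^{-1}.
\]
The trend biases their sample versions only through products of two of its increments. Hence $A$ can be estimated at the rate $T^{-1/2}+T^{-2\beta}$, and $\beta\ge1/4$ is enough for the parametric rate. This is the classical differencing argument; see \citet{ah} and \citet{hvk}.

\subsection{Main contributions}

We show that in the Wasserstein model a trend has a \emph{first order} effect, which no estimator can remove. We work with fixed $N\ge2$, under uniform versions of the assumptions of \citet{jb} and a sufficiently small lower bound on the covariance.

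Our main result is that a trend staying within $\infty$-Wasserstein distance $\Delta$ of the uniform distribution can force an error of order $\Delta$, however long the series is. We also construct an estimator with error $O(T^{-1/2}+\Delta)$ whenever the trend moves by at most $\Delta$ per step on average. Thus the minimax rate over $\beta$-H\"older trends is $T^{-\beta}$ for $\beta\le1/2$, and the smoothness needed for the parametric rate is exactly $1/2$. Smoothness in a Wasserstein distance of finite order, by itself, does not even allow uniform consistency. One more derivative of the noise restores the VAR rate up to a logarithm. To our knowledge, these are the first upper and lower bounds for this model with a trend.

The proofs borrow several classical ideas. The values of the trend are incidental parameters in the sense of \citet{ns}. The estimator uses the invariance of path integrals under reparametrization \citep{chen}. The lower bound uses almost invariant priors on an amenable group, as in the Hunt--Stein theorem \citep{bm}, and the standard action of a wreath product on an interval \citep[see][]{bleak}. The main work is to find two AR models that differ only by elements of such a group.

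\subsection{Organization of the paper}

Section \ref{sec:back} fixes notation and Section \ref{sec:model} defines the model with a trend. The estimators are constructed in Section \ref{sec:est}, and the lower bounds are stated in Section \ref{sec:low}. The proofs are given in the appendices.

\section{Background on the Wasserstein space}\label{sec:back}

Let $\cQ$ be the set of continuous nondecreasing maps of $[0,1]$ onto itself. These are the quantile functions of the probability measures on $[0,1]$ with a strictly increasing cdf, and we identify such a measure with its quantile function. The uniform distribution is the identity $id$. The strictly increasing elements of $\cQ$ form a group $\cH$ under composition. Random quantities are written in bold.

For $1\le q\le\infty$, the Wasserstein distance of order $q$ between $M,M'\in\cQ$ is the $L^q[0,1]$ norm $\|M-M'\|_q$. The Fr\'echet mean, for $q=2$, of a random element of $\cQ$ is its pointwise expectation. If $F$ is the cdf of $M\in\cQ$, then $M\circ F=id$.

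For $f_0,\dots,f_m\in\cQ$, consider the Stieltjes integral
\[
S(f_0,\dots,f_m)=\int_0^1f_1\cdots f_m\,df_0\in[0,1].
\]
A change of variables and an integration by parts give, for all $M,g_0,\dots,g_m\in\cQ$,
\begin{align}
S(f_0\circ M,\dots,f_m\circ M)&=S(f_0,\dots,f_m),\label{eq:inv}\\
|S(f_0,\dots,f_m)-S(g_0,\dots,g_m)|&\le\textstyle\sum_{j=0}^m\|f_j-g_j\|_\infty.\label{eq:lip}
\end{align}

\section{Wasserstein multivariate AR models with a trend}\label{sec:model}

The centered series $\X_t=(\X_{i,t})_{i=1}^N$ of \citet{jb} satisfies
\begin{equation}\label{eq:ar}
\X_{i,t}=\eps_{i,t}\circ\Big[id+\sum_{j=1}^NA_{ij}(\X_{j,t-1}-id)\Big],\qquad t\in\mathbb Z.
\end{equation}
We fix constants $L>1$, $0<\theta<1$ and $\sigma>0$.

\begin{assump}\label{as:noise}
The $\eps_{i,t}$ are i.i.d.\ with law $\nu$ on $\cQ$. For all $x,y\in[0,1]$, we have $\E\eps_{i,t}(x)=x$ and $\E[\eps_{i,t}(x)-\eps_{i,t}(y)]^2\le L^2(x-y)^2$.
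\end{assump}

\begin{assump}\label{as:A}
The entries of $A$ are nonnegative, its row sums are at most $1$, and $L\|A\|_{\rm op}\le\theta$.
\end{assump}

These are the conditions of Jiang and Bigot on the noise and the coefficients, with a fixed contraction factor. We need the following properties of the stationary solution, which we obtain by backward iteration as in \citet{ws}. Let $\cF_t$ be generated by the noise up to time $t$. Let $\X_t^{[r]}$ be the result of running \eqref{eq:ar} from the value $(id,\dots,id)$ at time $t-r$.

\begin{prop}\label{prop:stat}
Under Assumptions \ref{as:noise} and \ref{as:A}, $\X_t^{[r]}$ converges uniformly, almost surely, to a stationary solution $\X_t\in\cQ^N$ of \eqref{eq:ar}. With $\Lambda=L\sqrt N/(1-\theta)$ and a constant $C=C(N,L,\theta)$:
\begin{enumerate}
\item[(a)] $\E\X_{i,t}=id$ and $\E[\X_{t+l}-id\mid\cF_t]=A^l(\X_t-id)$ for $l\ge0$;
\item[(b)] $\E|\X_t(x)-\X_t(y)|^2\le\Lambda^2(x-y)^2$, and the same holds for each $\X^{[r]}_t$;
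\item[(c)] $\E\|\X_{i,t}-\X_{i,t}^{[r]}\|_\infty^2\le C\theta^r$.
\end{enumerate}
\end{prop}

The last assumption is a quantitative form of the nonsingularity in Proposition 4.4 of \citet{jb}.

\begin{assump}\label{as:var}
The matrix $\Gamma(0)$ with entries $\E\int_0^1(\X_{i,t}-id)(\X_{j,t}-id)\,dx$ satisfies $\Gamma(0)\succeq\sigma^2I$.
\end{assump}

We denote by $\cP$ the set of pairs $(A,\nu)$ that satisfy Assumptions \ref{as:noise}--\ref{as:var}.

\begin{definition}
A trend is a deterministic array $M=(M_{i,t})$ of elements of $\cQ$. In the model with trend $M$, one observes the quantile functions
\[
\Q_{i,t}=\X_{i,t}\circ M_{i,t},\qquad i=1,\dots,N,\quad t=1,\dots,T,
\]
and $A$, $\nu$ and $M$ are unknown.
\end{definition}

The Fr\'echet mean of $\Q_{i,t}$ is $M_{i,t}$. Composing $\Q_{i,t}$ with the cdf of $M_{i,t}$ returns $\X_{i,t}$, which is the detrending of Jiang and Bigot. For $0<\beta\le1$ and $R>0$, let $\cM_q(\beta,R)$ be the set of trends such that
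\[
\|M_{i,t}-M_{i,s}\|_q\le R\,(|t-s|/T)^\beta\qquad\text{for all }i,s,t.
\]

\section{Estimation of the regression coefficients}\label{sec:est}

\subsection{Eliminating the trend}

Consider the vectors
\begin{equation}\label{eq:U}
\U^m_t=\Big(\int_0^1x^m\,d\X_{i,t}(x)-\frac1{m+1}\Big)_{i=1}^N=-m\int_0^1x^{m-1}(\X_t-id)(x)\,dx.
\end{equation}
They satisfy $\E[\U_{t+1}^m\mid\cF_t]=A\U^m_t$, but they are not observed, because the trend hides the coordinate $x$. We replace each factor $x$ by a combination of later observations whose conditional mean is $x$. By \eqref{eq:inv}, the resulting integral is unaffected by a trend that is constant over the dates involved.

The Cayley--Hamilton theorem supplies such a combination. Let $\cA$ be the set of nonnegative $N\times N$ matrices with row sums at most $1$ and operator norm at most $\theta$. Fix integers $d,k\ge1$ and put $w=k+N$. For $B\in\cA$, define
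\[
\pi_B(z)=z^k\,\frac{\det(zI-B)}{\det(I-B)}=\sum_{l=k}^{w}c_l(B)z^l,\qquad
\bm Z_{i,s}=\sum_{l=k}^wc_l(B)\,\Q_{i,s+l}.
\]
Since $\pi_A(1)=1$ and $\pi_A(A)=0$, we have $\E[\bm Z_{i,s}\mid\cF_s]=id$ when $B=A$ and $\Q=\X$. For $s\ge t$, let $\bm V^m_{t,s}$ be the vector with entries
\[
\int_0^1\prod_{j=0}^{m-1}\bm Z_{i,s+jw}\;d\Q_{i,t}-\frac1{m+1},\qquad i=1,\dots,N.
\]
With $\ell=1+2dw$, the estimator is a measurable choice of
\begin{equation}\label{eq:est}
\begin{gathered}
\hA\in\argmin_{B\in\cA}\|\bm\Psi(B)\|_F,\\
\bm\Psi(B)=\frac1{T-\ell}\sum_{t=1}^{T-\ell}\sum_{m=1}^d\big(\bm V^m_{t+1,t+1}-B\bm V^m_{t,t+1}\big)\big(\bm V^m_{t,t+1+dw}\big)^\top.
\end{gathered}
\end{equation}
We set $\hA=0$ if $T<2\ell$.

\subsection{Rate of convergence}

Let $\Delta_q=\max_iT^{-1}\sum_{t<T}\|M_{i,t+1}-M_{i,t}\|_q$ be the average step of the trend.

\begin{theorem}\label{thm:up}
There are $d$, $k$ and $C$, depending only on $(N,L,\theta,\sigma)$, such that for every $(A,\nu)\in\cP$, every trend and every $T$,
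\[
\E\|\hA-A\|_F\le C\big(T^{-1/2}+\Delta_\infty\big).
\]
If all the measures $M_{i,t}$ have densities at least $f_{\min}>0$, then $\Delta_\infty$ may be replaced by $\Delta_1/f_{\min}$.
\end{theorem}

The estimator needs no knowledge of the smoothness of the trend, and its window length $\ell$ does not grow with $T$. It keeps the rate $T^{-1/2}$ over $\cM_\infty(1/2,R)$, even if $O(\sqrt T)$ arbitrary breaks are added.

\subsection{Smoother noise}

With one more derivative of the noise, the first order effect of the trend can be cancelled by using past and future observations symmetrically. Keep the same $d$, and let $\tau=1+\lceil\log T/\log(1/\theta)\rceil$. For $b\in\{0,d\}$, let $\bm W^{m,b}_t$ have entries
\[
\frac12\sum_{\pm}\int_0^1\prod_{j=b+1}^{b+m}\Q_{i,t\pm j\tau}\;d\Q_{i,t}-\frac1{m+1}.
\]
For $e\in\{0,1\}$, let $\bm\Sigma_e$ be the average of $\sum_{m=1}^d\bm W^{m,0}_{t+e}(\bm W_t^{m,d})^\top$ over $2d\tau<t\le T-2d\tau$, an empty average being $0$. Let $\widetilde{\bm A}$ minimize $\|\bm\Sigma_1-B\bm\Sigma_0\|_F$ over $B\in\cA$.

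\begin{theorem}\label{thm:smooth}
Let $(A,\nu)\in\cP$, $M\in\cM_\infty(\beta,R)$ and $T\ge2$. Suppose that $\eps_{i,t}$ almost surely has an $H$-Lipschitz derivative. Then, with $C$ depending only on $(N,L,\theta,\sigma,H,R)$,
\[
\E\|\widetilde{\bm A}-A\|_F\le C\big(T^{-1/2}+(T^{-1}\log T)^{2\beta}\big).
\]
\end{theorem}

The next section shows that no such cancellation is possible under Assumption \ref{as:noise} alone.

\section{Lower bounds}\label{sec:low}

\subsection{The minimax rate}

\begin{theorem}\label{thm:low}
There are $c,\sigma_0>0$, depending only on $(L,\theta)$, with the following property. Let $N\ge2$, $\sigma\le\sigma_0$, $T\ge1$ and $0<\Delta\le1$, and let $\bm A^*$ be any estimator.
\begin{enumerate}
\item[(i)] For some $(A,\nu)\in\cP$ and some trend with $\max_{i,t}\|M_{i,t}-id\|_\infty\le\Delta$,
\[
\PP\big(|\bm A^*_{21}-A_{21}|\ge c\Delta\big)\ge1/3.
\]
\item[(ii)] Let $q<\infty$. For some $(A,\nu)\in\cP$ and some trend with $\max_{i,s,t}\|M_{i,t}-M_{i,s}\|_q\le\Delta$,
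\[
\PP\big(|\bm A^*_{21}-A_{21}|\ge c\big)\ge1/3.
\]
\end{enumerate}
In both cases one can take $M_{i,t}\in\cH$, a noise law with two atoms, and a matrix whose only nonzero entry is $A_{21}$.
\end{theorem}

Taking $\Delta=\min(1,RT^{-\beta}/2)$ and using Theorem \ref{thm:up}, we obtain the following.

\begin{cor}
Fix $N\ge2$, $\sigma\le\sigma_0$, $R>0$ and $0<\beta\le1$, and let
\[
\mathcal R_q(T)=\inf_{\bm A^*}\ \sup_{(A,\nu)\in\cP,\ M\in\cM_q(\beta,R)}\E\|\bm A^*-A\|_F.
\]
Then $\mathcal R_\infty(T)\asymp T^{-\beta}$ for $\beta\le1/2$, and $\mathcal R_\infty(T)=O(T^{-1/2})$ if and only if $\beta\ge1/2$. For $q<\infty$, $\inf_T\mathcal R_q(T)>0$.
\end{cor}

\subsection{Hiding a change of model in the trend}

Each observation is an entire function, seen without error. Two models with uniformly close paths can therefore have mutually singular laws, and a small perturbation of $A$ is not enough for a lower bound. The next proposition lets the trend absorb the difference exactly.

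\begin{prop}\label{prop:mask}
Let $\X^0$ and $\X^1$ be the stationary solutions of two models, defined on one probability space, with values in $\cH^N$. Suppose that for each $i$ there are a solvable subgroup $G_i$ of $\cH$ and $g_i\in\cH$ such that $(\X^0_{i,t})^{-1}\circ\X^1_{i,t}$ takes finitely many values, all in $G_i\circ g_i$. Then for every $T$ there are two finitely supported priors on the trend, with $M_{i,t}\in G_i$ in model $0$ and $M_{i,t}\in g_i^{-1}\circ G_i$ in model $1$, for which the laws of the observations are within total variation distance $1/3$.
\end{prop}

We apply it to noise of the form $id+\bm\xi\phi$ and to a single edge $1\to2$ of weight $a$. We increase $a$ by $\delta\asymp\Delta$. We also modify $\phi$ on short intervals, at distances of order $\Delta$ from each other, so that $a\phi$ is unchanged at one point of each interval. The trend of the first series hides the modification of $\phi$, and the trend of the second hides the change between these points.

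The difficulty is that all series have the same noise law. The modification of $\phi$ therefore enters the second series again, through its own noise, and $G_2$ has three generators. We choose the modification so that its effects on the two values of the noise commute (Lemma \ref{lem:bump}). We then place the intervals so that their preimages have disjoint orbits (Lemma \ref{lem:place}). This makes $G_2$ solvable.

\section{Conclusion}

Detrending by composition is less forgiving than detrending by subtraction. Under mean-square Lipschitz noise, the worst-case effect of a trend on the estimated coefficients is linear in its increments, whereas it is at most quadratic in a VAR model.

Some questions remain open. The densities of our least favorable trends are not uniformly bounded away from zero. The model allows this, but we do not know whether the lower bound persists under such a restriction. We also do not claim that $T^{-1/2}$ is optimal when $\beta>1/2$, that Theorem \ref{thm:smooth} is sharp, or that our constants have the right dependence on $N$.

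\appendix

\section{Proof of Proposition \ref{prop:stat}}

For a random vector $\bm V$, write $[\bm V]=(\E|\bm V|^2)^{1/2}$. Conditioning on $\cF_{t-1}$ in \eqref{eq:ar} gives
\begin{align*}
[\X_t^{[r]}(x)-\X_t^{[r]}(y)]&\le\theta\,[\X_{t-1}^{[r-1]}(x)-\X_{t-1}^{[r-1]}(y)]+L\sqrt N|x-y|,\\
[\X_t^{[r+1]}(x)-\X_t^{[r]}(x)]&\le\theta\,[\X_{t-1}^{[r]}(x)-\X_{t-1}^{[r-1]}(x)].
\end{align*}
By induction, the left sides are at most $\Lambda|x-y|$ and $\sqrt N\theta^r$ respectively. For $f,g\in\cQ$ and an integer $n\ge1$, monotonicity gives
\[
\|f-g\|_\infty\le\max_{1\le j\le n}|f(j/n)-g(j/n)|+\max_{1\le j\le n}\{f(j/n)-f((j-1)/n)\}.
\]
Bounding squared maxima by sums of squares, we obtain
\[
\E\|\X_{i,t}^{[r+1]}-\X_{i,t}^{[r]}\|_\infty^2\le2nN\theta^{2r}+2\Lambda^2/n.
\]
This is at most $C\theta^r$ for $n=\lceil\theta^{-r}\rceil$. Uniform convergence, (b) and (c) follow. The limit is stationary, and it solves \eqref{eq:ar} because the noise is continuous. Finally, $\E\eps_{i,t}=id$ gives $\E\X^{[r]}_{i,t}=id$ and $\E[\X_{t+1}-id\mid\cF_t]=A(\X_t-id)$, which imply (a). \qed

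\section{Proof of Theorem \ref{thm:up}}\label{app:up}

\emph{Step 1: choice of $d$.} Let $\Sigma=\sum_{m=1}^d\E\,\U_t^m(\U_t^m)^\top$. For a unit vector $u$, put $\bm g=u^\top(\X_t-id)$. Then $\E\|\bm g\|_2^2\ge\sigma^2$. Since a variance is at most a second moment, Proposition \ref{prop:stat}(b) gives $\E(\bm g(x)-\bm g(y))^2\le\Lambda^2(x-y)^2$.

By Jensen's inequality, the Bernstein polynomial of $\bm g$ of degree $d-1$ has mean squared $L^2$ error at most $\Lambda^2/(4(d-1))$. Choose $d$ so that this is at most $\sigma^2/2$. The orthogonal projection $\Pi\bm g$ onto the polynomials of degree less than $d$ then satisfies $\E\|\Pi\bm g\|_2^2\ge\sigma^2/2$. By \eqref{eq:U} and the equivalence of norms on these polynomials,
\[
u^\top\Sigma u=\E\sum_{m=1}^dm^2\langle\Pi\bm g,x^{m-1}\rangle^2\ge\lambda,
\]
where $\lambda>0$ depends only on $d$ and $\sigma$.

\medskip\noindent
\emph{Step 2: choice of $k$.} In this step, all statistics are computed from $\X$ instead of $\Q$, and constants do not depend on $k$. Denote this version of $\bm\Psi$ by $\bm\Psi^0$.

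On $\cA$ we have $|\det(I-B)|\ge(1-\theta)^N$, so the $N+1$ coefficients $c_l(B)$ are bounded and Lipschitz in $B$. Put $\eta=\theta^k\|A-B\|_F$. Since $\pi_A(A)=0$,
\[
\pi_B(A)=\sum_{l=k}^w\big(c_l(B)-c_l(A)\big)A^l=O(\eta).
\]
Proposition \ref{prop:stat}(a) and $\pi_B(1)=1$ give $\E[\bm Z_{i,s}(x)\mid\cF_s]=x+O(\eta)$, with a deterministic bound that is uniform in $x$. Each $\bm Z_{i,s}$ is bounded and $\cF_{s+w}$-measurable. Conditioning the factors one at a time, starting with the last, gives
\[
\E[\bm V^m_{t,s}\mid\cF_s]=\U_t^m+O(\eta),\qquad s\ge t,\quad m\le d.
\]
In \eqref{eq:est}, condition first on $\cF_{t+1+dw}$ and then on $\cF_{t+1}$. This gives
\[
\E\bm\Psi^0(B)=\sum_{m=1}^d\E(\U^m_{t+1}-B\U^m_t)(\U^m_t)^\top+O(\eta)=(A-B)\Sigma+O(\eta).
\]
We can therefore fix $k$ so that
\begin{equation}\label{eq:ident}
\E\bm\Psi^0(A)=0,\qquad\|\E\bm\Psi^0(B)\|_F\ge\tfrac\lambda2\|A-B\|_F\quad(B\in\cA).
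\end{equation}

\medskip\noindent
\emph{Step 3: fluctuations.} We may assume $T\ge2\ell$. Expand the products in \eqref{eq:est}. Each entry of the summand indexed by $t$ is a linear combination of a fixed finite list of variables that do not involve $B$, with coefficients bounded on $\cA$. Each of these variables is a product of at most two integrals
\begin{equation}\label{eq:block}
S(\Q_{i,t+l_0},\dots,\Q_{i,t+l_m}),\qquad m\le d,\quad0\le l_j\le\ell.
\end{equation}
Call such a variable $\bm P_t$, and let $\bm P^0_t$ be its version computed from $\X$.

Replacing $\X$ by $\X^{[r]}$ in $\bm P^0_{t+\ell+r}$ makes it independent of $\bm P_t^0$. By \eqref{eq:lip} and Proposition \ref{prop:stat}(c), this changes it by $O(\theta^{r/2})$ in $L^2(\PP)$. The covariances of $(\bm P^0_t)$ are thus summable, and its time average has variance $O(1/T)$.

\medskip\noindent
\emph{Step 4: effect of the trend.} In \eqref{eq:block}, abbreviate $\X_j=\X_{i,t+l_j}$ and $M_j=M_{i,t+l_j}$. Applying \eqref{eq:inv} with $M_0$ gives
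\[
\big|S(\X_0\circ M_0,\dots,\X_m\circ M_m)-S(\X_0,\dots,\X_m)\big|
\le\sum_{j=1}^m\int|\X_j\circ M_j-\X_j\circ M_0|\,d(\X_0\circ M_0).
\]
Approximate each integral by Riemann--Stieltjes sums, and apply the Cauchy--Schwarz inequality and Proposition \ref{prop:stat}(b) to each term. By bounded convergence, the expectation of the right side is at most
\[
\Lambda^2\sum_{j=1}^m\int|M_j-M_0|\,dM_0.
\]
Each integral is at most $\|M_j-M_0\|_\infty$. Under the density bound, $M_0$ is $(1/f_{\min})$-Lipschitz, so the integral is also at most $\|M_j-M_0\|_1/f_{\min}$. By the triangle inequality, the time average of $\E|\bm P_t-\bm P_t^0|$ is $O(\Delta_\infty)$, respectively $O(\Delta_1/f_{\min})$.

\medskip\noindent
\emph{Step 5: conclusion.} Let $\bm D=\sup_{B\in\cA}\|\bm\Psi(B)-\E\bm\Psi^0(B)\|_F$. Steps 3 and 4 bound $\E\bm D$ by the rate in the theorem. By \eqref{eq:ident},
\[
\tfrac\lambda2\|\hA-A\|_F\le\|\bm\Psi(\hA)\|_F+\bm D\le\|\bm\Psi(A)\|_F+\bm D\le2\bm D,
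\]
which completes the proof. \qed

\section{Proof of Theorem \ref{thm:smooth}}

We may assume $T\ge8d\tau$. Put $\varrho=R(2d\tau/T)^\beta$. As in Step 5 of Appendix \ref{app:up}, it suffices to show that
\[
\E\|\bm\Sigma_e-A^e\Sigma\|_F=O(T^{-1/2}+\varrho^2),\qquad e=0,1.
\]
Replace $\X$ by $\X^{[\tau-1]}$ everywhere, including in \eqref{eq:U}. By \eqref{eq:lip} and Proposition \ref{prop:stat}(c), this changes $\bm\Sigma_e$ by $O(T^{-1/2})$ in $L^2(\PP)$, and now $\sum_m\E\,\U^m_{t+e}(\U^m_t)^\top=A^e\Sigma+O(T^{-1/2})$.

\medskip\noindent
\emph{Variance.} Resample the noise at time $u$. This affects $\X_s^{[\tau-1]}$ only if $0\le s-u<\tau-1$. In that case both versions are within $O(\theta^{(s-u)/2})$ of $\X_s^{[s-u]}$, in root mean square uniform norm. Each date $s$ enters a bounded number of summands, so $\bm\Sigma_e$ changes by $O(1/T)$ in $L^2(\PP)$. The Efron--Stein inequality bounds the variance by half the sum over $u$ of the mean squared changes \citep[Theorem 3.1]{blm}. Each entry of $\bm\Sigma_e$ thus has variance $O(1/T)$.

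\medskip\noindent
\emph{Expansion of the bias.} In $\bm W^{m,0}_{t+e}(\bm W^{m,d}_t)^\top$, the dates in the integrands are at least $\tau-1$ apart from each other and from $t$ and $t+e$. Given $(\X_t,\X_{t+e})$, these factors are therefore independent, and their means are the trend values. Dropping the index $i$, an entry of $\bm W_s^{m,b}$, with $s=t$ or $s=t+e$ as appropriate, has conditional mean
\[
\U_s^m+\frac12\sum_{j=b+1}^{b+m}\sum_\pm\int M_s^{m-1}(M_{s\pm j\tau}-M_s)\,d(\X_s\circ M_s)+O(\varrho^2).
\]
The middle term is $O(\varrho)$. Multiply two such expansions and take expectations. Up to $O(T^{-1/2}+\varrho^2)$, the bias of a summand is a sum of boundedly many terms $\frac12\sum_\pm\Phi(M_s,M_{s\pm j\tau})$, where
\[
\Phi(M,M')=\int(M'-M)\,\omega(M)\,dM,\qquad\omega(x)=x^{m-1}\E[\X_s'(x)\,\bm U].
\]
Here $\bm U$ is the bounded entry of \eqref{eq:U} that comes from the other factor. By stationarity, $\omega$ does not depend on $t$.

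\medskip\noindent
\emph{The function $\omega$ is Lipschitz.} We have $0\le\eps_{i,t}'\le1+H$ and $\E\eps'_{i,t}(x)=1$. Let $\bm Y$ be the bracket in \eqref{eq:ar} for a finite iterate. By convexity it is mean-square $\Lambda$-Lipschitz, and Fatou's lemma gives $\E\bm Y'(x)^2\le\Lambda^2$. Hence
\begin{align*}
\E|(\eps_{i,t}\circ\bm Y)'(x)-(\eps_{i,t}\circ\bm Y)'(y)|
&\le H\,\E\big[|\bm Y(x)-\bm Y(y)|\,\bm Y'(x)\big]+\E|\bm Y'(x)-\bm Y'(y)|\\
&\le H\Lambda^2|x-y|+\E|\bm Y'(x)-\bm Y'(y)|.
\end{align*}
The vectors $\alpha_r=\big(\E|(\X_{i,t}^{[r]})'(x)-(\X_{i,t}^{[r]})'(y)|\big)_i$ thus satisfy $\alpha_0=0$ and, entrywise, $\alpha_r\le H\Lambda^2|x-y|+A\alpha_{r-1}$. Since $\|A\|_{\rm op}\le\theta$, they are $O(|x-y|)$ uniformly in $r$. Together with $\E\X_s'(x)=1$, this bounds the Lipschitz constant of $\omega$.

\medskip\noindent
\emph{Cancellation.} With $D=M'-M$, an integration by parts gives
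\[
\Phi(M,M')+\Phi(M',M)=\frac12\int D^2\,d(\omega\circ M)-\int D\,\{\omega(M')-\omega(M)\}\,dM'=O(\|D\|_\infty^2).
\]
In the time average, pair $\Phi(M_s,M_{s+j\tau})$ with $\Phi(M_{s+j\tau},M_s)$. Only $O(\tau)$ bounded terms are left unpaired. The bias is therefore $O(T^{-1/2}+\varrho^2+\tau/T)$, as required. \qed

\section{Proofs of the lower bounds}

In this appendix, juxtaposition of elements of $\cH$ denotes composition, and powers denote iterates.

\subsection{Proof of Proposition \ref{prop:mask}}

Solvable groups are amenable, and so satisfy F\o lner's condition \citep[Chapter 4]{cc}: for every finite $E\subset G$ and $\eta>0$, there is a finite nonempty $F\subset G$ with $|gF\triangle F|\le\eta|F|$ for all $g\in E$.

Choose such a set $F_i\subset G_i$ for the values of $\bm d_{i,t}=(\X_{i,t}^0)^{-1}\X^1_{i,t}g_i^{-1}$, with $\eta=1/(3NT)$. Let $\bm\gamma_{i,t}$ be uniform on $F_i$, independently of each other and of $(\X^0,\X^1)$. Take the trend $\bm\gamma_{i,t}$ in model $0$ and $g_i^{-1}\bm\gamma_{i,t}$ in model $1$. The observations are, respectively,
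\[
\X^0_{i,t}\bm\gamma_{i,t}\qquad\text{and}\qquad\X^0_{i,t}\bm d_{i,t}\bm\gamma_{i,t}.
\]
Given $(\X^0,\X^1)$, the arrays $(\bm\gamma_{i,t})$ and $(\bm d_{i,t}\bm\gamma_{i,t})$ have product laws whose factors are within total variation distance $\eta$. The total distance is at most $NT\eta=1/3$. \qed

\subsection{A modification with commuting effects}

\begin{lemma}\label{lem:bump}
Let $K\ge4$, let $s\ge1$ be an integer, and put $p=1/(K(s+1))$ and $r=p/(1-p)$. There are $v_*\in\cH$ and Lipschitz functions $\psi_0,\psi_1$ on $[0,1]$ such that
\[
\psi_b(0)=0,\qquad\psi_b(1)=K-1,\qquad\tfrac14\le\psi_b'\le3K\ \text{a.e.},\qquad\max(\psi_0-\psi_1)\ge K/4,
\]
and
\begin{equation}\label{eq:bump}
id+\psi_1=(id+\psi_0)\circ v_*^{-s},\qquad id-r\psi_1=(id-r\psi_0)\circ v_*.
\end{equation}
\end{lemma}

\begin{proof}
Let $(\alpha_j)_{j\in\mathbb Z}$ be proportional to $e^{-|j|/s}$, with sum $1$, and put $\gamma_j=\alpha_{j-1}+\dots+\alpha_{j-s}$. Partition $(0,1)$ into consecutive intervals $P_j$ of length $(\alpha_j+\gamma_j)/(s+1)$. Let $v_*$ map $P_j$ affinely onto $P_{j+1}$.

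Let $F$ be continuous, with $F(0)=0$, and affine on $P_j$ with increment $\alpha_j/(s+1)$. Then $id-F$ has increment $\gamma_j/(s+1)$ on $P_j$. The identity $\alpha_{j-s}+\gamma_{j+1}=\alpha_j+\gamma_j$ shows that
\[
F\circ v_*^{-s}+(id-F)\circ v_*=id.
\]
Put $F_0=F$, $F_1=F\circ v_*^{-s}$ and $\psi_b=F_b/p-id$. Then $id-r\psi_b=(id-F_b)/(1-p)$, and \eqref{eq:bump} follows. The values at $1$ follow from $F_b(1)=1/(s+1)$.

The numbers $\alpha_{j-s},\dots,\alpha_j$ differ by a factor at most $e$, so $K/e\le1+\psi_b'\le eK$. At the right end of $P_0$,
\[
\psi_0-\psi_1=K\sum_{l=0}^{s-1}\alpha_{-l}=K(1-e^{-1})\sum_{l\ge0}\alpha_{-l}\ge K/4.\qedhere
\]
\end{proof}

\subsection{Placing the modifications}

In this subsection and the next, the constants in $\asymp$ and $O(\cdot)$ are absolute. Let $0<a\le1/2$ and $0<r\le1$, let $h=1/n$ for an integer $n$, and suppose that
\[
0<\delta\le h\le ra.
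\]
Put $a_0=a$, $a_1=a+\delta$ and $\bar\phi(x)=x(1-x)/4$. The variable $\xi$ takes the values $1$ and $-r$, written $+$ and $-$ in subscripts. Define
\[
\bar Y_{b,\xi}=id+a_b\xi\bar\phi,\qquad\bar y_\xi=\bar Y_{0,\xi}^{-1}\bar Y_{1,\xi},\qquad\bar z=\bar y_+\bar y_-^{-1}.
\]
The maps $\bar Y_{b,\xi}$ have slopes in $[3/4,5/4]$ and second derivatives bounded by $1/2$. In particular, composing $\bar\phi$ with one of them, or with its inverse, changes its values by a bounded factor. Moreover,
\[
\bar Y_{0,+}\bar y_+-\bar Y_{0,+}=\delta\bar\phi,\qquad\bar Y_{1,-}\bar y_-^{-1}-\bar Y_{1,-}=r\delta\bar\phi.
\]
These identities and their derivatives show that $\bar y_+$ and $\bar y_-^{-1}$ move points to the right, and that
\begin{equation}\label{eq:z}
\bar z(x)-x\asymp\delta\bar\phi(x),\qquad\log\bar z'(x)=O(\delta).
\end{equation}

For $1\le k<n$, put $\rho_k=\bar\phi(kh)\in[h/8,1/16]$. Given $\kappa\in(0,1]$ and points $x_k\in[kh,kh+h/2]$, define
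\[
I_k=[x_k,\,x_k+\kappa\delta\rho_k],\qquad B_k=[x_k-\kappa h\rho_k,\,x_k+\kappa h\rho_k],\qquad J_{k,\xi}=\bar Y_{0,\xi}^{-1}(I_k).
\]
Then $I_k\subset B_k\subset D_k:=[kh-h/16,\,kh+9h/16]$. The $D_k$ are disjoint, and $\bar\phi\asymp\rho_k$ on $D_k$ and on $\bar Y_{0,\xi}^{-1}(D_k)$. A \emph{gap} is a connected component of $[0,1]\setminus\bigcup_kB_k$. Each gap has length at most $2h$.

\begin{lemma}\label{lem:place}
There is an absolute constant $\kappa$ for which the $x_k$ can be chosen so that:
\begin{enumerate}
\item[(P1)] no interval $J_{k,\xi}$ meets any $B_l$;
\item[(P2)] if $x\in J_{l,\zeta}$ and $\bar z^m(x)\in J_{k,\xi}$ lie in the same gap, with $m\in\mathbb Z$, then $m=0$ and $(l,\zeta)=(k,\xi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that the conditions with $l=k$ hold for any $x_k$, once $\kappa$ is small. The map $\bar Y_{0,+}$ moves the points of $B_k$ to the right, and $\bar Y_{0,-}$ moves them to the left, by at least an absolute multiple of $ra\rho_k$. Since $h\le ra$, this exceeds $|B_k|=2\kappa h\rho_k$. Hence $J_{k,+}$ lies to the left of $B_k$ and $J_{k,-}$ to the right, and they do not meet a common gap. Also $|J_{k,\xi}|\le\frac43\kappa\delta\rho_k$, which by \eqref{eq:z} is less than the displacement of $\bar z$ on $J_{k,\xi}$. So $J_{k,\xi}$ is disjoint from its images under $\bar z^m$, $m\ne0$.

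Now choose $x_1,x_2,\dots$ in turn. Attach to each index $k$ the three intervals $D_k$ and $\bar Y_{0,\pm}^{-1}(D_k)$. An index $l<k$ can conflict with $k$ only if one of its three intervals is within $2h$ of one of those of $k$. Each of the three families consists of disjoint intervals of length $\asymp h$, so there are $O(1)$ such $l$. Fix one of them.

The conditions $J_{k,\xi}\cap B_l=\emptyset$ and $J_{l,\xi}\cap B_k=\emptyset$ exclude a set of $x_k$ of measure $O(\kappa h)$.

A failure of (P2) requires points $x\in J_{l,\zeta}$ and $x'=\bar z^m(x)\in J_{k,\xi}$ with $|x-x'|\le2h$. Their distances to $\{0,1\}$ are at least an absolute multiple of $h$. Hence $\bar\phi\asymp\rho_k\asymp\rho_l$ between them, and \eqref{eq:z} gives $|m|=O(h/(\delta\rho_k))$. For these $m$ we have $\delta|m|=O(h/\rho_k)=O(1)$, so the second part of \eqref{eq:z} gives $|\bar z^m(J_{l,\zeta})|=O(\kappa\delta\rho_k)$. Requiring $J_{k,\xi}$ to avoid this interval excludes a set of $x_k$ of measure $O(\kappa\delta\rho_k)$. The sum over $m$, $\xi$ and $\zeta$ is $O(\kappa h)$.

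The total excluded measure is thus $O(\kappa h)$. For a small absolute $\kappa$ this is less than $h/2$, and an admissible $x_k$ exists.
\end{proof}

\subsection{The two models}

We choose the parameters in the following order. Take $\kappa$ from Lemma \ref{lem:place}. Put $a=\theta/(2L)$ and $K=C_0/(a\kappa)$, where $C_0\ge4$ is a large absolute constant. In Lemma \ref{lem:bump}, take $s$ so large that
\begin{equation}\label{eq:r}
3rK\le1/2,\qquad1+9rK^2\le L^2.
\end{equation}
So far, everything depends only on $(L,\theta)$. Finally, set
\[
n=\lceil1/(ra\Delta)\rceil,\qquad h=1/n,\qquad\delta=h/(10K),
\]
so that $ra\Delta/2\le h\le\min(ra,\Delta/2)$. Take the $x_k$ from Lemma \ref{lem:place}, and write $w_k=|I_k|=\kappa\delta\rho_k$. The interval $\widehat I_k=[x_k,x_k+5Kw_k]$ is contained in $B_k$.

For $b=0,1$, define a continuous function $\phi_b$ as follows. Outside $\bigcup_k\widehat I_k$ it equals $\bar\phi$. On $I_k$,
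\[
\phi_b(x)=\bar\phi(x_k)+w_k\,\psi_b\big((x-x_k)/w_k\big).
\]
On $\widehat I_k\setminus I_k$, the difference $\phi_b-\bar\phi$ is affine. It decreases to $0$ from a value in $[0,Kw_k]$ that does not depend on $b$, over a length of at least $4Kw_k$. Since $|\bar\phi'|\le1/4$, we obtain
\begin{equation}\label{eq:phi}
-\tfrac12\le\phi_b'\le3K\ \text{a.e.},\qquad\phi_b\ge\bar\phi,\qquad\phi_0=\phi_1\ \text{outside }\textstyle\bigcup_kI_k.
\end{equation}

Let the $\bm\xi_{i,t}$ be i.i.d., equal to $1$ with probability $p$ and to $-r$ otherwise. Their mean is $0$ and their variance is $r$. Put
\[
f_{b,\xi}=id+\xi\phi_b,\qquad Y_{b,\xi}=id+a_b\xi\phi_b.
\]
By \eqref{eq:r} and \eqref{eq:phi}, these maps belong to $\cH$ and have slopes at least $1/2$. \emph{Model $b$} has noise $\eps_{i,t}=f_{b,\bm\xi_{i,t}}$, and the only nonzero entry of its matrix is $A_{21}=a_b$. Its stationary solution is
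\[
\X^b_{i,t}=f_{b,\bm\xi_{i,t}}\quad(i\ne2),\qquad\X^b_{2,t}=f_{b,\bm\xi_{2,t}}Y_{b,\bm\xi_{1,t-1}}.
\]

\medskip\noindent
\emph{Both models belong to $\cP$.} We have
\[
\E[\eps_{i,t}(x)-\eps_{i,t}(y)]^2=(x-y)^2+r\,(\phi_b(x)-\phi_b(y))^2\le L^2(x-y)^2,
\]
and $La_b\le2La=\theta$. The matrix $\Gamma(0)$ is diagonal, with entries $r\|\phi_b\|_2^2$ or $r\,\E\|\phi_b\circ Y_{b,\bm\xi}\|_2^2$. The slope bound gives $Y_{b,\xi}(x)\ge x/2$ and $1-Y_{b,\xi}(x)\ge(1-x)/2$, so $\phi_b\circ Y_{b,\xi}\ge\bar\phi/4$. Assumption \ref{as:var} therefore holds for $\sigma\le\sigma_0:=\sqrt r\,\|\bar\phi\|_2/4$.

\medskip\noindent
\emph{The groups.} Let $v\in\cH$ act as the affinely rescaled copy of $v_*$ on each $I_k$, and as the identity elsewhere. By \eqref{eq:bump} and \eqref{eq:phi},
\[
f_{1,+}=f_{0,+}v^{-s},\qquad f_{1,-}=f_{0,-}v.
\]
For $i\ne2$, the hypothesis of Proposition \ref{prop:mask} thus holds with $G_i=\langle v\rangle$ and $g_i=id$. For $i=2$, define
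\[
u_\xi=Y_{0,\xi}^{-1}\,v\,Y_{0,\xi},\qquad y_\xi=Y_{0,\xi}^{-1}Y_{1,\xi},\qquad z=y_+y_-^{-1}.
\]
The possible values of $(\X^0_{2,t})^{-1}\X^1_{2,t}$ are $u_\xi^jy_\xi$ with $j\in\{-s,1\}$. Since $y_+=zy_-$, they all lie in $G_2g_2$, where
\[
G_2=\langle z,u_+,u_-\rangle,\qquad g_2=y_-.
\]
By (P1), $Y_{0,\xi}=\bar Y_{0,\xi}$ on each $J_{k,\xi}$. Hence $Y_{0,\xi}^{-1}(I_k)=J_{k,\xi}$, and $u_\xi$ is the identity outside $\bigcup_kJ_{k,\xi}$.

\medskip\noindent
\emph{Common fixed points.} Consider the function
\[
a_0\phi_0-a_1\phi_1=a(\phi_0-\phi_1)-\delta\phi_1.
\]
It is negative at $x_k$. On $I_k$ we have $\phi_1\le\bar\phi(x_k)+Kw_k=O(\rho_k)$, while $a(\phi_0-\phi_1)$ reaches at least $aKw_k/4=C_0\delta\rho_k/4$. For $C_0$ large, the function therefore vanishes at some $e_k\in I_k$. Then $Y_{0,\xi}(e_k)=Y_{1,\xi}(e_k)$, so both $y_\xi$ fix $e_k$. By (P1), so do both $u_\xi$. Thus $g_2$ and all elements of $G_2$ fix every $e_k$.

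\medskip\noindent
\emph{The maps $z$ and $\bar z$ agree on the gaps.} Let $x$ lie in a gap. If $x$ is to the left of $B_k$, then \eqref{eq:z} gives
\[
\bar z(x)\le\bar z(\min B_k)\le x_k-\kappa h\rho_k+O(\delta\rho_k)<x_k,
\]
because $\delta\le\kappa h/C_0$ and $C_0$ is large. So $[x,\bar z(x)]$ meets no $\widehat I_k$. Consequently $Y_{b,\xi}=\bar Y_{b,\xi}$ at the three points $x\le\bar y_-^{-1}(x)\le\bar z(x)$. This gives first $y_-^{-1}(x)=\bar y_-^{-1}(x)$, and then $z(x)=\bar z(x)$.

\medskip\noindent
\emph{The group $G_2$ is solvable.} We claim that the intervals $z^m(J_{k,\xi})$ are pairwise disjoint as $(m,k,\xi)$ varies. Suppose that $x\in J_{l,\zeta}$ and $x'=z^m(x)\in J_{k,\xi}$, with $m\ge0$. Since $z$ fixes every $e_j\in B_j$, none of these points lies between $x$ and $x'$. By (P1), $x$ and $x'$ are in the same gap. As $z(x)=\bar z(x)>x$, the orbit of $x$ is increasing, so it stays in this gap until it reaches $x'$. Therefore $x'=\bar z^m(x)$, and (P2) proves the claim.

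The conjugates $z^mu_\xi z^{-m}$ thus have pairwise disjoint supports, and they commute. They generate an abelian normal subgroup of $G_2$ whose quotient is generated by the class of $z$. Hence $G_2$ is solvable.

\subsection{Proof of Theorem \ref{thm:low}}

Proposition \ref{prop:mask} gives two priors on the trend. Let $\PP_0$ and $\PP_1$ be the resulting laws of the observations. The events $\{|\bm A^*_{21}-a_b|<\delta/2\}$, $b=0,1$, are disjoint, so
\[
\sum_{b=0,1}\PP_b\big(|\bm A^*_{21}-a_b|\ge\delta/2\big)\ge1-\tfrac13.
\]
For some $b$ and some deterministic trend in the support of the corresponding prior, the error is thus at least $\delta/2$ with probability at least $1/3$. Moreover $\delta/2\ge c\Delta$, with $c=ra/(40K)$.

In the supports of the priors, $M_{i,t}$ fixes all the $x_k$ if $i\ne2$, and all the $e_k$ if $i=2$. Either set of points cuts $[0,1]$ into intervals of length at most $2h$. Hence $\|M_{i,t}-id\|_\infty\le2h\le\Delta$, which proves (i).

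For (ii), use the construction with $1$ in place of $\Delta$, so that $\delta/2\ge c$. Replace $M_{i,t}$ by $M_{i,t}S_i$, for fixed maps $S_i\in\cH$. This is a fixed transformation of the data, so the total variation bound remains valid. Let $S_i$ tend almost everywhere to a nondecreasing step function whose values are the above fixed points of series $i$. Only finitely many maps $M$ occur for this series in the two priors. Each is continuous and fixes these points, so $\|MS_i-S_i\|_q\to0$ by dominated convergence. We can therefore choose $S_i$ so that all these norms are at most $\Delta/2$. The preceding argument then proves (ii). \qed

\end{document}
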